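# A dichotomy theorem for extending monotone and Lipschitzian operators beyond their domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, motivated by a remark of Guan, Ceng and Hu on the domains of the operators in a split iterative scheme, we ask when an operator given on part of a real Hilbert space of dimension at least two extends to the whole space with the same constants. Lipschitz continuity, strong monotonicity, inverse strong monotonicity and strict pseudo-contractivity are each expressed by a quadratic inequality attached to a real interval. We prove a dichotomy for every finite system of such inequalities whose intervals share more than one point and are not all unbounded. Either one inequality implies the others and Kirszbraun's theorem applies, or the extendable three-point data do not form a semialgebraic set. In the second case, for rational constants and variable dimension, extendability of finite data is also coNP-hard. In particular, monotone $K$-Lipschitzian operators have no exact algebraic or semidefinite interpolation conditions. We also characterize the finite data that have some Lipschitzian monotone extension. Finally, on every nonempty closed convex set other than a point or the whole space, extending a strongly monotone Lipschitzian operator raises its condition number from $\kappa$ to order $\kappa^2$ in the worst case.

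**MSC:** 47H05; 47H09; 54C20; 90C60

**Keywords:** Monotone operator; Lipschitzian mapping; Kirszbraun extension; Interpolation conditions; Variational inequality; Hilbert spaces

## 1 Introduction

Iterative methods for variational inequalities and fixed point problems are analyzed through a few inequalities between pairs of points. The set on which these inequalities hold is part of the hypothesis, and it needs particular care when one method combines several operators.

The split monotone variational inclusion problem of Moudafi [2] is such a case. In 2017, Deepho et al. [3] combined a resolvent step for a split inclusion with strict pseudo-contractions $T_i$ defined on a closed convex set $C$. Guan, Ceng and Hu [1, Remark 1.1] pointed out that the resolvent step may leave $C$, so that the next step is undefined. They confined the operator $B_1$ to $C$ and proposed the scheme

$$
\begin{cases}
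u_n=J^{B_1}_{\lambda_1}[x_n+\gamma A^*(J^{B_2}_{\lambda_2}(I-\lambda_2f)-I)Ax_n],\\
v_n=P_C(u_n-\xi Du_n),\\
y_n=\beta_nv_n+(1-\beta_n)\sum_{i=1}^N\eta_i^{(n)}T_iv_n,\\
x_{n+1}=P_C[\alpha_n\tau Fx_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu V)y_n].
\end{cases}\tag{1.1}
$$

Here $D$ is inverse strongly monotone, $F$ is Lipschitzian, and $V$ is $\eta$-strongly monotone and $K$-Lipschitzian. In their theorem all three are defined only on $C$. The operator $V$ replaces a linear operator used in [3].

Another possible remedy is to extend the operators. For $T_i$, $D$ and $F$, the theorem of Kirszbraun and Valentine [4, 5] does this with unchanged constants. It does not cover $V$, which must satisfy two inequalities at once.

For finite domains this is known as the *interpolation problem*. Exact interpolation conditions are what allow the worst case of a method to be computed by semidefinite programming [6]. In 2020, Ryu, Taylor, Bergeling and Giselsson [7] showed by a three-point example that the defining inequalities of monotone Lipschitzian operators do not guarantee an extension. Semidefinite analyses of this class, such as [8], therefore use relaxations. More recently, Rubbens, Hendrickx and Taylor [9] gave a procedure that strengthens necessary conditions and can be repeated. They applied it to monotone Lipschitzian operators and to strongly monotone cocoercive operators. To our knowledge, exact conditions have not been found for either class. A related effect of the domain for smooth convex functions was found by Drori [10].

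**Remark 1.1** These works lead to three questions.

1. Which combinations of the usual operator properties have exact algebraic extension conditions?
2. Which finite monotone data have a Lipschitzian monotone extension at all?
3. How much is lost when the operator $V$ in (1.1) is extended from $C$ to the whole space?

In this paper we address these questions in dimension at least two. Theorem 3.1 shows that, for nondegenerate finite combinations that include a Lipschitz bound, algebraic conditions exist only when Kirszbraun's theorem already applies. Three points suffice to see the obstruction. For example, the data

$$(0,0)\mapsto(0,0),\qquad(3,1)\mapsto(-1,3),\qquad(3,-1)\mapsto(-1,-3)\tag{1.2}$$

are monotone and $3$-Lipschitzian, but the least Lipschitz constant of a monotone extension is the transcendental number $\coth(\arctan\frac13)$. Theorem 3.2 answers the second question by a necessary and sufficient condition. Theorem 3.3 shows that, for every $C$ other than a point or the whole space, the worst loss is a squaring of $K/\eta$, up to a constant factor.

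## 2 Preliminaries

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$. We identify a plane in $H$ with $\mathbb C$ and write $\Pi$ for the orthogonal projection onto it.

Let $-\infty\le a<b\le\infty$, with at least one endpoint finite. A pair $(h,g)\in H\times H$ satisfies the *sector condition* $S[a,b]$ if

$$\langle g-ah,\;bh-g\rangle\ge0,\tag{2.1}$$

where a factor with an infinite endpoint is replaced by $h$. A mapping $V$ satisfies $S[a,b]$ if all pairs $(x-x',Vx-Vx')$ do. The usual properties correspond to the following intervals.

| Property | Interval |
|---|---|
| $K$-Lipschitzian | $[-K,K]$ |
| monotone | $[0,\infty]$ |
| $\eta$-strongly monotone | $[\eta,\infty]$ |
| $\delta$-inverse strongly monotone | $[0,1/\delta]$ |
| $\alpha$-averaged | $[1-2\alpha,1]$ |
| $k$-strictly pseudo-contractive | $[-\frac{1+k}{1-k},1]$ |
| pseudo-contractive | $[-\infty,1]$ |

A mapping has *condition number at most $\kappa$* if it is $\eta$-strongly monotone and $\kappa\eta$-Lipschitzian for some $\eta>0$. An *extension* of data $(x_i,y_i)$ is a mapping $V:H\to H$ with $Vx_i=y_i$ for all $i$. A subset of $\mathbb R^n$ is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients.

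**Proposition 2.1** ([4, 5]) *Every $K$-Lipschitzian mapping from a subset of $H$ into $H$ has a $K$-Lipschitzian extension to $H$.*

**Proposition 2.2** ([11]) *If $\Sigma\subset\mathbb R^m$ is nonempty, compact and convex and $\Psi:\Sigma\to\mathbb R^m$ is continuous, then some $c\in\Sigma$ satisfies $\langle\Psi(c),c'-c\rangle\ge0$ for all $c'\in\Sigma$.*

**Proposition 2.3** ([12]) *A set defined by finitely many polynomial inequalities and quantifiers over finitely many real variables is semialgebraic. The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial.*

**Proposition 2.4** ([13]) *It is NP-complete to decide whether given positive integers $a_1,\dots,a_n$ admit a partition, that is, signs with $\sum_k\pm a_k=0$.*

By the contraction principle, a strongly monotone Lipschitzian mapping of $H$ into itself is a bijection with Lipschitzian inverse. We also need two elementary lemmas.

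**Lemma 2.1**

(i) *For fixed $h$, the vectors $g$ satisfying (2.1) form a closed convex set, which grows with $[a,b]$.*

(ii) *Let $M$ be a continuous mapping of the plane or a closed half-plane into the plane, of class $C^1$ with bounded derivative off finitely many rays. If all its Jacobians satisfy $S[a,b]$, then so does $M$.*

(iii) *If a planar mapping $M$ satisfies $S[a,b]$ and $0\in[a,b]$, then $M\Pi$ satisfies $S[a,b]$.*

*Proof* For $h\ne0$, the set in (i) is the ball with diameter $[ah,bh]$ or the limiting half-space. The case $h=0$ is immediate. For (ii), integrate the Jacobian along segments that meet the rays in finitely many points, and use (i) and continuity. For (iii), the component of $h$ orthogonal to the plane adds a nonnegative term to (2.1). □

For finite data $(x_i,y_i)_{i=1}^m$ and $d\in\mathbb R^m$, put

$$q_{ij}=\langle x_i-x_j,y_i-y_j\rangle,\qquad Xd=\sum_id_ix_i,\qquad Yd=\sum_id_iy_i.$$

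The data are *monotone* if all $q_{ij}\ge0$. A set of indices is *flat* if $q_{ij}=0$ for all $i,j$ in it. Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^m$. The next estimate is familiar from the theory of enlargements; compare [14].

**Lemma 2.2** *Let $M$ be a continuous monotone extension of the data, and let $c\in\Sigma$. If $c$ has flat support, then $M(Xc)=Yc$. If $M$ is $K$-Lipschitzian, then for every $c\in\Sigma$,*

$$\|M(Xc)-Yc\|^2\le4K\sum_{i<j}q_{ij}c_ic_j.\tag{2.2}$$

*Proof* For every $p\in H$,

$$0\le\sum_ic_i\langle Mp-y_i,p-x_i\rangle=\langle Mp-Yc,p-Xc\rangle+\sum_{i<j}q_{ij}c_ic_j.$$

Take $u=M(Xc)-Yc$ and $p=Xc-tu$ with $t>0$. Then

$$t\|u\|^2-t\|u\|\,\|Mp-M(Xc)\|\le\sum_{i<j}q_{ij}c_ic_j.$$

For the first assertion, divide by $t$ and let $t\to0$. For the second, take $t=1/(2K)$. □

## 3 Main results

For $s\ge0$, let

$$W(\varphi)=\frac{\tanh(\sqrt s\,\varphi)}{\sqrt s},$$

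with $W(\varphi)=\varphi$ if $s=0$. Then $W'=1-sW^2\in(0,1]$. With the convention $1/0=\infty$, the condition $S[-1/s,1]$ reads

$$\langle g-h,\;sg+h\rangle\le0.\tag{3.1}$$

On the half-plane $\operatorname{Re}z\ge0$ define $\Phi(z)=iW(\arg z)\,z$, with $\Phi(0)=0$. For $\rho>0$, $0<\theta<\pi/2$ and $w\in\mathbb R$, consider the data

$$0\mapsto0,\qquad\rho e^{i\theta}\mapsto iw\rho e^{i\theta},\qquad\rho e^{-i\theta}\mapsto-iw\rho e^{-i\theta}.\tag{3.2}$$

The first lemma solves the extension problem for these data when $\theta$ is small. Its use of a curve joined to the origin by rays is modeled on the fans in Michell's theory of optimal frames [15], which correspond to $s=0$.

**Lemma 3.1**

(i) *$\Phi$ is monotone and satisfies (3.1).*

(ii) *If (3.2) has a Lipschitzian monotone extension satisfying (3.1), then $0\le w\le W(\theta)$.*

(iii) *If $\theta\le\frac25\min\{1,1/s\}$ and $0\le w\le W(\theta)$, then (3.2) has a monotone extension satisfying both (3.1) and $S[-\frac52\theta,1+\frac52\theta]$.*

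*Proof* We divide the proof into three steps.

*Step 1.* In the orthonormal polar frame, the Jacobian of $\Phi$ is

$$J=\begin{pmatrix}0&-W\\W&W'\end{pmatrix}.$$

Using $W'=1-sW^2$, we obtain for $h=(h_1,h_2)$

$$\langle Jh,h\rangle=W'h_2^2\ge0,\qquad\langle Jh-h,sJh+h\rangle=-W'(h_1-sWh_2)^2\le0.$$

Lemma 2.1(ii) gives (i).

*Step 2.* Let $M$ be an extension as in (ii). Monotonicity between the two nonzero points gives $4w\rho^2\sin\theta\cos\theta\ge0$, so $w\ge0$. For $|\varphi|\le\theta$, put

$$\gamma(\varphi)=\rho\,\frac{\cosh(\sqrt s\,\varphi)}{\cosh(\sqrt s\,\theta)}\,e^{i\varphi},\qquad\zeta=(-sW+i)\gamma,\qquad E=M\circ\gamma-\Phi\circ\gamma.$$

Differentiation gives

$$h:=\gamma'=(sW+i)\gamma,\qquad g_0:=(\Phi\circ\gamma)'=(-W+i)\gamma,\qquad\zeta'=-(1+s)\gamma.$$

In particular, the vectors $g_0-h=-(1+s)W\gamma$ and $sg_0+h=(1+s)i\gamma$ are orthogonal.

The curve $E$ is Lipschitzian, hence differentiable almost everywhere. At such parameters $g=(M\circ\gamma)'=g_0+E'$ satisfies (3.1), and therefore

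$$0\ge\langle g-h,sg+h\rangle=(1+s)\langle E',\zeta\rangle+s\|E'\|^2.$$

Moreover, $\langle E,\gamma\rangle=\langle M\gamma,\gamma\rangle\ge0$, because $M$ is monotone and $M0=0$. Consequently,

$$\langle E,\zeta\rangle'=\langle E',\zeta\rangle-(1+s)\langle E,\gamma\rangle\le0\quad\text{almost everywhere}.$$

At $\varphi=\pm\theta$, the function $\langle E,\zeta\rangle$ equals $\pm\rho^2(w-W(\theta))$. Hence $w\le W(\theta)$.

*Step 3.* Put $w_0=W(\theta)\le\theta$. For $z$ with argument $\varphi\in[-\pi,\pi]$, define

$$M_0z=\begin{cases}\Phi(z),&|\varphi|\le\theta,\\ \pm iw_0z,&\theta\le\pm\varphi\le\pi/4,\\ w_0(z-2|\operatorname{Im}z|),&|\varphi|\ge\pi/4.\end{cases}$$

The formulas agree on the common rays. In the second region the Jacobian is skew and has norm $w_0$. In the third it is

$$w_0\begin{pmatrix}1&\mp2\\0&1\end{pmatrix},$$

with quadratic form $w_0(h_1\mp h_2)^2$ and norm $(1+\sqrt2)w_0$. Thus in both regions the Jacobian is monotone and has norm at most $\frac52\theta\le\min\{1,1/s\}$. By Step 1 and Lemma 2.1, $M_0$ is monotone and satisfies (3.1).

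In the first region, the Jacobian is within $\theta$ of $\operatorname{diag}(0,W')$. Hence $\|J-\frac12I\|\le\frac12+\frac52\theta$ in all three regions, which is the condition $S[-\frac52\theta,1+\frac52\theta]$. The zero mapping satisfies all three conditions as well. By Lemma 2.1(i) and (iii), $(w/w_0)M_0\Pi$ is the required extension. □

Now let $\Gamma_1,\dots,\Gamma_r$ be intervals as in (2.1), and assume that

$$\text{some }\Gamma_j\text{ is bounded}\quad\text{and}\quad\bigcap_j\Gamma_j=[a,b]\text{ with }a<b.\tag{3.3}$$

Let $\mathcal K$ be the class of mappings $H\to H$ satisfying all $r$ sector conditions. Its members are Lipschitzian. A real $2\times2$ matrix acts on pairs $(x,y)\in H\times H$ in the natural way.

**Lemma 3.2** *Assume (3.3), and suppose that $[a,b]$ is none of the $\Gamma_j$. Then there are an invertible $2\times2$ matrix $\Theta$ and numbers $s\ge0$, $\varepsilon_0>0$ such that:*

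(i) *$\Theta$ maps the graph of each member of $\mathcal K$ onto the graph of a Lipschitzian monotone mapping $H\to H$ satisfying (3.1);*

(ii) *$\Theta^{-1}$ maps the graph of each monotone mapping $H\to H$ satisfying (3.1) and $S[-\varepsilon_0,1+\varepsilon_0]$ onto the graph of a member of $\mathcal K$.*

*If the finite endpoints of the $\Gamma_j$ are rational, then so is $\Theta$.*

*Proof* Let $[a,b']$ be the smallest $\Gamma_j$ with left endpoint $a$, and let $[a',b]$ be the smallest with right endpoint $b$. Then $a'<a<b<b'$. Every $\Gamma_j$ either contains one of these two intervals or contains $[a,b]$ in its interior.

Put $\ell=1/(b'-a)\ge0$ and $\nu=1/(b-a)-\ell>0$. Define $\Theta(x,y)=(\tilde x,\tilde y)$ by

$$\tilde x=x-\ell(y-ax),\qquad\tilde y=\nu(y-ax).$$

Then $x=\tilde x+(\ell/\nu)\tilde y$. For real $t<b'$,

$$\tilde y-\tilde t\,\tilde x=\frac{\nu\,(y-tx)}{1-\ell(t-a)},\qquad\text{where }\ \tilde t=\frac{\nu(t-a)}{1-\ell(t-a)}.\tag{3.4}$$

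The function $t\mapsto\tilde t$ is continuous and strictly increasing, and it sends $a$ to $0$ and $b$ to $1$.

The vector $\tilde x$ is a positive multiple of $b'x-y$, or equals $x$ if $b'=\infty$. Hence $\Theta$ transforms $S[a,b']$ into monotonicity. By (3.4) it transforms $S[a',b]$ into (3.1), where $-1/s$ is the image of $a'$ if $a'$ is finite, and $s=\ell/\nu$ otherwise. Choose $\varepsilon_0$ so that $[-\varepsilon_0,1+\varepsilon_0]$ is the image of an interval lying in every $\Gamma_j$ that contains $[a,b]$ in its interior. All the asserted inequalities now follow.

It remains to check that graphs over $H$ go to graphs over $H$. If $V\in\mathcal K$, then $I-\ell(V-aI)$ is Lipschitzian and $(1-\ell(b-a))$-strongly monotone. If $M$ is as in (ii), then $I+(\ell/\nu)M$ is Lipschitzian and strongly monotone. Both mappings are therefore bijections with Lipschitzian inverses. □

We turn to arbitrary finite monotone data and introduce the condition

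$$d\text{ has flat support},\quad\sum_id_i=0,\quad Xd=0\quad\Longrightarrow\quad Yd=0.\tag{A}$$

Equivalently, on each flat set of indices the data agree with an affine mapping. Put

$$Z=m+\sum_i\bigl(\|x_i\|^2+\|y_i\|^2\bigr)+\sum_{i<j}q_{ij}.$$

**Lemma 3.3** *Finite monotone data satisfying (A) have a Lipschitzian monotone extension. For integer vectors in a Euclidean space, its Lipschitz constant can be taken to be $7Z^m$.*

*Proof* *Step 1.* Let $R(d)=\sum_{i<j}q_{ij}\min\{d_i^2,d_j^2\}$. We claim that there is $\Lambda\ge1$ with

$$\|Yd\|^2\le\Lambda\bigl(\|Xd\|^2+R(d)\bigr)\quad\text{whenever }\sum_id_i=0.\tag{3.5}$$

For each choice $\sigma$ of indices $\sigma(i,j)\in\{i,j\}$, consider the nonnegative quadratic form

$$G_\sigma(d)=\|Xd\|^2+\Bigl(\sum_id_i\Bigr)^2+\sum_{i<j}q_{ij}d_{\sigma(i,j)}^2.$$

Every vector in its kernel has flat support, so (A) gives $\ker G_\sigma\subset\ker Y$. There are finitely many choices $\sigma$. Hence a single $\Lambda\ge1$ satisfies $\|Yd\|^2\le\Lambda G_\sigma(d)$ for all $\sigma$ and $d$. Minimizing over $\sigma$ proves (3.5).

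For integer data, $G_\sigma$ has an integer matrix with trace at most $Z$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $Z^{1-m}$. Since $\|Y\|^2\le Z$, we may take $\Lambda=Z^m$.

*Step 2.* For $x\in H$, define $\Psi_x:\Sigma\to\mathbb R^m$ by

$$\Psi_x(c)_i=\sum_jq_{ij}\min\{c_i,c_j\}-\langle x_i+y_i,\;x-Xc\rangle.$$

Let $c$ be any solution of the variational inequality in Proposition 2.2 for $\Psi_x$, and put

$$v=x-Xc,\qquad y=Yc+v.\tag{3.6}$$

Let $c',v',y'$ correspond in the same way to a point $x'$. Write $d=c-c'$ and $e=v-v'$. We claim that

$$\langle x-x',y-y'\rangle\ge\|e\|^2+R(d).\tag{3.7}$$

Put $\mu_{ij}=\min\{c_i,c_j\}-\min\{c'_i,c'_j\}$. Adding the two variational inequalities gives

$$\langle Xd+Yd,e\rangle\ge\sum_{i<j}q_{ij}\mu_{ij}(d_i+d_j).$$

Since $\sum_id_i=0$, we also have $\langle Xd,Yd\rangle=-\sum_{i<j}q_{ij}d_id_j$. Therefore

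$$\langle x-x',y-y'\rangle=\langle Xd+e,Yd+e\rangle\ge\|e\|^2+\sum_{i<j}q_{ij}\bigl[\mu_{ij}(d_i+d_j)-d_id_j\bigr].$$

The number $\mu_{ij}$ lies between $d_i$ and $d_j$. The bracket is affine in $\mu_{ij}$ and takes the values $d_i^2$ and $d_j^2$ at these endpoints. This proves (3.7).

*Step 3.* Put $\alpha=\|x-x'\|$ and $\beta=\|y-y'\|$. Using $\|Xd\|^2\le2\alpha^2+2\|e\|^2$, (3.5) and (3.7), we get

$$\beta^2\le2\|Yd\|^2+2\|e\|^2\le4\Lambda\alpha^2+6\Lambda\bigl(\|e\|^2+R(d)\bigr)\le4\Lambda\alpha^2+6\Lambda\alpha\beta.$$

Hence $\beta\le7\Lambda\alpha$. Thus $y$ in (3.6) depends only on $x$, and $Mx:=y$ is monotone and $7\Lambda$-Lipschitzian. Finally, $\Psi_{x_k}$ vanishes at the $k$th vertex of $\Sigma$, so $Mx_k=y_k$. □

**Lemma 3.4** *From positive integers $a_1,\dots,a_n$ one can construct in polynomial time monotone data with $m=3n+2$ distinct points and values in $\mathbb Z^{2n+2}$, such that (A) holds if and only if there is no partition. If there is a partition, then there are $c,c'\in\Sigma$ with flat supports such that*

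$$Xc=Xc',\qquad\|Yc-Yc'\|\ge1/Z.\tag{3.8}$$

*Proof* Take one pair $(0,0)$, with coefficient $d_0$. The other pairs are the columns of the following linear mappings of the $3n+1$ coefficients $t,u_k,v_k,w_k$:

$$Xd=\Bigl((v_k+w_k)_k,\ (u_k+v_k-t)_k,\ \sum_ka_k(u_k-v_k),\ 0\Bigr),\qquad Yd=\bigl((-u_k)_k,\ 0,\ 0,\ t\bigr).$$

The points $x_i$ are distinct, and $\langle Xd,Yd\rangle=-\sum_ku_k(v_k+w_k)$. Thus $q_{ij}=1$ for the index pairs belonging to $(u_k,v_k)$ and $(u_k,w_k)$, and all other $q_{ij}$ vanish. It follows that $d$ has flat support and $Xd=0$ exactly when

$$w_k=-v_k,\qquad u_kv_k=0,\qquad u_k+v_k=t\quad(1\le k\le n),\qquad\sum_ka_k(u_k-v_k)=0.$$

If $t=0$, all these coefficients vanish and $Yd=0$. If $t\ne0$, the signs $(u_k-v_k)/t$ give a partition.

Conversely, a partition gives a solution with $t=1$, for which $\|Yd\|\ge1$. Choose $d_0$ so that $\sum_id_i=0$. Then (A) fails. The positive and negative parts of $d$ both have mass $n+1\le Z$, and normalizing them gives (3.8). □

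**Theorem 3.1** *Let $\dim H\ge2$, and let the intervals defining $\mathcal K$ satisfy (3.3).*

(i) *If $[a,b]$ is one of the $\Gamma_j$, then every mapping from a subset of $H$ into $H$ that satisfies the $r$ sector conditions extends to a member of $\mathcal K$.*

(ii) *Otherwise, the set of three-point data in $\mathbb R^2\subset H$ having an extension in $\mathcal K$ is not semialgebraic. If, moreover, the finite endpoints are rational, then it is coNP-hard to decide whether finite rational data in a Euclidean space have an extension in $\mathcal K$, the dimension being part of the input.*

*Proof* In case (i), $S[a,b]$ implies the other conditions. It says that $V-\frac{a+b}2I$ is $\frac{b-a}2$-Lipschitzian, so Proposition 2.1 applies.

In case (ii), take $\Theta,s,\varepsilon_0$ from Lemma 3.2. Apply $\Theta^{-1}$ to the data (3.2) with $\rho e^{i\theta}=1+it$. The resulting data depend polynomially on $(t,w)$. By Lemmas 3.1 and 3.2, for all sufficiently small $t>0$ they have an extension in $\mathcal K$ exactly when

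$$0\le w\le W(\arctan t).$$

Suppose that the extendable data form a semialgebraic set. By Proposition 2.3, some nonzero polynomial $P$ satisfies $P(\tan\theta,W(\theta))=0$ for all small $\theta>0$. After multiplication by a power of $\cos\theta$, the left side is real analytic on $\mathbb R$. The identity therefore holds whenever $\cos\theta\ne0$. Since $W$ is strictly increasing, $P(\tan\theta,\cdot)$ has the infinitely many roots $W(\theta+k\pi)$, $k\in\mathbb Z$. This holds for every value of $\tan\theta$, so $P=0$, a contradiction.

For the last assertion, fix a rational number $0<\delta\le\min\{1,1/s,\varepsilon_0\}$. Take the data of Lemma 3.4 and form

$$\Theta^{-1}\Bigl(x_i,\ \frac{\delta}{7Z^m}\,y_i\Bigr),\qquad1\le i\le m.$$

These data can be computed in polynomial time. If there is no partition, Lemmas 3.3 and 3.2(ii) give an extension in $\mathcal K$. If there is a partition, Lemma 3.2(i), Lemma 2.2 and (3.8) exclude one. Proposition 2.4 completes the proof. □

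**Remark 3.1** Case (ii) includes the following classes:

- monotone $K$-Lipschitzian mappings with $K>0$;
- $\eta$-strongly monotone $K$-Lipschitzian mappings with $0<\eta<K$;
- $\eta$-strongly monotone $\delta$-inverse strongly monotone mappings with $0<\eta\delta<1$;
- $L$-Lipschitzian pseudo-contractions with $L>1$.

Compared with [7], Theorem 3.1 excludes every finite system of polynomial conditions on the coordinates or inner products of the data. By Proposition 2.3, this remains true with any finite number of quantified real auxiliary variables, and hence for semidefinite representations of any size. In particular, a refinement procedure such as that of [9] cannot become exact for these classes at any stage at which its conditions are semialgebraic.

**Theorem 3.2** *For finite monotone data in $H$, the following are equivalent:*

(i) *there is a continuous monotone extension;*

(ii) *condition (A) holds;*

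(iii) *there is a Lipschitzian monotone extension.*

*For rational data in variable dimension, deciding these properties is coNP-complete.*

*Proof* A nonzero $d$ as in (A) is a multiple of $c-c'$, where $c,c'\in\Sigma$ have flat supports and $Xc=Xc'$. Thus Lemma 2.2 gives (i)⇒(ii). Lemma 3.3 gives (ii)⇒(iii), and (iii)⇒(i) is clear. A flat set on which the data are not affine certifies the failure of (A), and it can be checked by linear algebra. Hardness follows from Lemma 3.4 and Proposition 2.4. □

We now return to the convex domain in (1.1). Let $\mathcal E_C(\kappa)$ be the infimum of the numbers $\kappa'$ such that every $V:C\to H$ with condition number at most $\kappa$ has an extension to $H$ with condition number at most $\kappa'$.

**Theorem 3.3** *Let $\dim H\ge2$, and let $C\ne H$ be a closed convex set with more than one point. Let $0<\eta<K$ and $\kappa=K/\eta$. Then*

$$1+\tanh^2(\pi/2)\,(\kappa-1)^2\le\mathcal E_C(\kappa)\le\kappa^2+3.\tag{3.9}$$

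*Moreover, some $\eta$-strongly monotone $K$-Lipschitzian mapping $C\to H$ has no extension with the same constants.*

*Proof* *Step 1.* We prove the upper bound. Let $V$ be $\eta$-strongly monotone and $K$-Lipschitzian on $C$. Put $\eta'=\eta/2$ and

$$\tilde V=VP_C+\eta'(\kappa^2+1)(I-P_C).$$

For $x,x'\in H$, let $d=P_Cx-P_Cx'$, $e=x-x'-d$ and $g=VP_Cx-VP_Cx'$. Firm nonexpansiveness of $P_C$ gives $\langle d,e\rangle\ge0$. We also have $\langle g-\eta'd,d\rangle\ge\eta'\|d\|^2$ and $\|g-\eta'd\|\le\|g\|\le2\eta'\kappa\|d\|$. Therefore

$$\langle\tilde Vx-\tilde Vx',x-x'\rangle-\eta'\|x-x'\|^2=\langle g-\eta'd+\eta'\kappa^2e,\;d+e\rangle\ge\eta'(\|d\|-\kappa\|e\|)^2\ge0.$$

Since $\|d\|^2+\|e\|^2\le\|x-x'\|^2$, the Lipschitz constant of $\tilde V$ is at most

$$\eta'\sqrt{4\kappa^2+(\kappa^2+1)^2}\le\eta'(\kappa^2+3).$$

*Step 2.* We claim that for each $n\ge2$, the set $C$ contains a segment $[p^-,p^+]$ of some length $2\rho>0$ whose midpoint $p$ is at distance less than $\rho/n$ from $H\setminus C$.

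Intersect $C$ with an affine plane containing two of its points and a point outside it. If the section lies in a line, any segment in it will do. Otherwise the section has a boundary point $p_0$ with a unique supporting line. Let $u$ and $v$ be the unit tangent and the inner unit normal there. For small $\rho$, the points $p^\pm=p_0+\rho(\pm u+v/(2n))$ belong to the section. This proves the claim.

*Step 3.* Translations and dilations preserve the constants of the problem. For each $n$ we may thus assume that $\rho=1$, $0\notin C$ and $\|p\|<1/n$. Choose a unit vector $e_1$ with $\langle x,e_1\rangle\ge0$ on $C$. Then $0\le\langle p^\pm,e_1\rangle\le2/n$. Hence some unit vector $e_2\perp e_1$ satisfies $\|p^\pm\mp e_2\|=O(1/n)$.

Identify $e_1,e_2$ with $1,i\in\mathbb C$, and take $\Phi$ with $s=1$. On the half-space $\langle x,e_1\rangle\ge0$, put

$$V_n=\eta I+(K-\eta)\Phi\Pi.$$

By Lemma 3.1(i), $V_n$ is $\eta$-strongly monotone and $K$-Lipschitzian. With $\beta=(K-\eta)\tanh(\pi/2)$, we have $V_n0=0$ and $V_n(\pm e_2)=\pm\eta e_2-\beta e_1$.

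Suppose that, along a subsequence, $V_n|_C$ has an extension $\tilde V_n$ whose constants of strong monotonicity and Lipschitz continuity converge to finite limits $\eta'$ and $K'$. Comparison at $p$ and $p^\pm$ gives

$$\tilde V_n0=o(1),\qquad\tilde V_n(\pm e_2)=\pm\eta e_2-\beta e_1+o(1).$$

Fix $t>0$. Then $\|\tilde V_n(-te_1)\|\le K't+o(1)$. Average the strong monotonicity inequalities for the pairs $(e_2,-te_1)$ and $(-e_2,-te_1)$, and pass to the limit. We obtain

$$\eta-\beta t+K't^2\ge\eta'(1+t^2)\quad\text{for all }t>0.$$

Hence $\eta'<\eta$ and

$$4(\eta-\eta')(K'-\eta')\ge\beta^2.\tag{3.10}$$

In particular, for large $n$ the mapping $V_n|_C$ has no extension with the constants $\eta$ and $K$.

Finally, let $\kappa'>\mathcal E_C(\kappa)$. Each $V_n|_C$ then has an extension with constants $\eta_n'$ and $\kappa'\eta_n'$, where necessarily $\eta'_n\le K$. Passing to a convergent subsequence, (3.10) gives

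$$\beta^2\le4\eta'(\eta-\eta')(\kappa'-1)\le\eta^2(\kappa'-1).$$

This is the lower bound in (3.9). □

On an arbitrary domain, an extension with condition number at most $4\kappa^2$ always exists. Indeed, $I-(\eta/K^2)V$ is $\varrho$-Lipschitzian with $\varrho=\sqrt{1-\kappa^{-2}}$, so Proposition 2.1 gives the bound $(1+\varrho)/(1-\varrho)\le4\kappa^2$. The next result shows that, unless $\mathrm P=\mathrm{NP}$, no efficient test on finite data can improve this exponent.

**Corollary 3.1** *Fix $0<\varepsilon<1$. Let the input be a rational number $\kappa$ and finite rational data with condition number at most $\kappa$, in variable dimension. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes between the following cases:*

(i) *some extension has condition number at most $\kappa$;*

(ii) *no extension has condition number at most $\kappa^{2-\varepsilon}$.*

*Proof* Take the data of Lemma 3.4, and put

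$$N=(2048Z^{2m+3})^{\lceil1/\varepsilon\rceil},\qquad\kappa=8Z^mN.$$

The data $(x_i,y_i+x_i/N)$ have polynomial size. They have condition number at most $\kappa$, because the $x_i$ are distinct integer vectors and $\|y_i\|^2\le Z$. If there is no partition, adding $I/N$ to the extension of Lemma 3.3 gives (i).

Suppose that there is a partition, and let $V$ be an $\eta'$-strongly monotone $K'$-Lipschitzian extension. The original data contain a flat pair, so $\eta'\le1/N$. Apply (2.2) to the new data and to the vectors $c,c'$ of (3.8). For $c$, the sum on the right is

$$\frac1N\sum_{i<j}c_ic_j\|x_i-x_j\|^2\le\frac ZN,$$

and the same bound holds for $c'$. Hence $1/Z\le4\sqrt{K'Z/N}$, and

$$\frac{K'}{\eta'}\ge\frac{N^2}{16Z^3}=\frac{\kappa^2}{1024Z^{2m+3}}>\kappa^{2-\varepsilon}.\qquad\square$$

## 4 Numerical examples

This section illustrates Lemma 3.1 and Theorem 3.2.

**Example 4.1** Take $s=1$, so that the class consists of the monotone nonexpansive mappings. For $0<\theta\le0.4$, the data (3.2) satisfy the two-point inequalities exactly when $0\le w\le\tan\theta$. They have an extension exactly when $0\le w\le\tanh\theta$.

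**Table 1** The two thresholds for $w$

| $\theta$ | Two-point inequalities | Existence of an extension |
|---|---|---|
| 0.1 | 0.100335 | 0.099668 |
| 0.2 | 0.202710 | 0.197375 |
| 0.3 | 0.309336 | 0.291313 |
| 0.4 | 0.422793 | 0.379949 |

Dividing the values in (1.2) by $L$ gives (3.2) with $\theta=\arctan\frac13$ and $w=1/L$. The least Lipschitz constant of a monotone extension of (1.2) is therefore

$$\coth\bigl(\arctan\tfrac13\bigr)=3.2145\ldots$$

Since $e^{2\theta}$ is a value of $((4+3i)/5)^{-i}$, this number is transcendental by the Gelfond–Schneider theorem.

**Example 4.2** Let $k\ge2$. In $\mathbb R^{k+1}$, send the basis vectors $e_1,\dots,e_k$ to $0$ and their centroid to $e_{k+1}$. All pairs are flat. Any $k$ of the points are affinely independent, so the corresponding data have a Lipschitzian monotone extension. The full data violate (A) and have no continuous monotone extension. Thus no test on subsets of bounded size works in all dimensions. For $k=2$ this is the type of obstruction found in [7], and it also underlies Step 3 of Theorem 3.3.

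## 5 Results and discussion

The domain question raised in [1] has different answers for different operators in (1.1). A $k$-strict pseudo-contraction $T:C\to C$ extends with the same constant and the same fixed points: take $(SP_C-kI)/(1-k)$, where $S=kI+(1-k)T$ is nonexpansive. The operators $D$ and $F$ also keep their constants. For $V$, extension costs a worst-case factor of order $K/\eta$ in the condition number. Scheme (1.1) itself is unaffected, since it evaluates $V$ only on $C$. The loss arises when a result stated for operators on the whole space is applied to $V$ through an extension.

Some questions remain. The leading constants in (3.9) are about $0.84$ and $1$, and we have not determined the exact constant for a given $C$. Theorem 3.2 does not give the least Lipschitz constant. The hardness results use variable dimension, and Corollary 3.1 also lets $\kappa$ grow with the input.

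## 6 Conclusions

In this paper we have classified the finite systems of sector conditions satisfying (3.3) in dimension at least two. Such a system has exact semialgebraic extension conditions if and only if it reduces to one of its inequalities. We have also characterized the finite data with a Lipschitzian monotone extension, and found the sharp order of loss when strongly monotone Lipschitzian operators are extended from a proper closed convex set with more than one point.
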